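# A Vapnik–Chervonenkis theorem for histogram selection in heteroscedastic regression on a random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [AM08], Arlot and Massart proved that twice the minimal penalty selects an almost optimal histogram, for polynomially many models and under conditions on the noise, the design and the bias. We determine which collections of histograms admit an oracle inequality at all, when it must hold for every distribution with $|Y|\le1$ and empty cells are fitted by zero. The answer depends on the Vapnik–Chervonenkis dimension $V$ of the relation "two points lie in the same cell". If $V$ is finite, twice an empirical minimal penalty, corrected for small cells, achieves the leading constant $1+\eta$ with a remainder of order $V\ln^2(n)/(\eta n)$, whatever the number of models and of cells. This procedure coincides with leave-one-out cross-validation. Conversely, for any fixed leading constant, every estimator needs a remainder of order $\min(V/n,1)$. Hence, on a fixed collection, either the slope heuristics attains a constant arbitrarily close to one, or no method attains any constant with a vanishing remainder. For selection rules and constants close to one, the obstruction persists when the noise is bounded from below and the cells are well filled.

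*AMS subject classifications:* Primary 62G08; secondary 62C20, 68Q32.

*Keywords and phrases:* model selection, oracle inequality, slope heuristics, heteroscedastic data, histogram, Vapnik–Chervonenkis dimension.

## 1. Introduction

A model selection procedure is usually judged against the oracle, the best estimator in the collection from which it chooses. An oracle inequality bounds its risk by a constant times the risk of the oracle, plus a remainder. The procedure is *efficient* when the constant is close to one and the remainder is negligible.

Sufficient conditions for efficiency go back to Shibata [Shi81] and Li [Li87]. In Gaussian regression, Birgé and Massart [BM07] found that an efficient penalty can be obtained by doubling the smallest penalty that prevents overfitting. Arlot and Massart [AM08] established this *slope heuristics* for histograms in heteroscedastic regression on a random design. In that framework, penalties depending only on the dimension can be suboptimal [Arl08b], whereas resampling penalties are efficient [Arl08a, Arl09]. Later work covers piecewise polynomials [Sau13], strongly localized bases [NS17] and density estimation [AL16]; see the survey [Arl19].

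These random-design results rest on a union bound over the models, whose number is typically assumed polynomial in the sample size. Some restriction is needed, since complete variable selection costs a logarithmic factor [DJ94]. Yet cardinality cannot be the right measure: infinite ordered families of linear smoothers can be tuned optimally in Gaussian regression [Kne94, BY19]. This leaves two questions. For which collections can the oracle be imitated? And when the slope heuristics fails, could another method have succeeded?

We answer both for histograms, when the oracle inequality is required for all distributions with a bounded response. View a partition as the set of pairs of points that it joins, and let $V$ be the Vapnik–Chervonenkis dimension of the resulting class of sets.

- If $V<\infty$, the slope heuristics, corrected for small cells, has leading constant $1+\eta$ and a remainder of order $V\ln^2(n)/(\eta n)$. Nothing is assumed on the design, the noise level, the bias or the size of the cells (Thm. 1).
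- For any fixed leading constant, a remainder of order $\min(V/n,1)$ is unavoidable. This holds for *every* collection and *every* estimator, whether or not it selects a model (Thm. 2). The proof uses the convention that empty cells are fitted by zero.
- When $V$ is large, selection rules remain inefficient on problems with well-filled cells and noise bounded from below. Moreover, penalties slightly above the usual minimal one then overfit (Thm. 3).

For a fixed collection, an oracle inequality with any constant and any vanishing remainder therefore implies one with constant $1+\eta$ and an almost parametric remainder (Thm. 4). This parallels the equivalence between learnability, finite dimension and the success of empirical risk minimization in the theory of [VC71]. It contrasts with the homoscedastic Gaussian theory, where exponentially many models per dimension only cost a constant factor [BM01].

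Several ingredients come from earlier work. Lugosi and Nobel [LN96, Nob96] counted the traces of partitions on finite sets to prove the consistency of data-dependent histograms. Their conditions also restrict the number of cells, and they do not compare with the oracle. Same-cell indicators index the $U$-processes used for clustering in [Cle14]. The proof of Thm. 3 uses a prior under which all selection rules have nearly the same Bayes risk, an idea that we attribute to Kempthorne's admissibility theorem [Kem84]. It also needs a Sudakov-type bound for a Gaussian chaos (compare [Tal92]), which we prove by an argument in the spirit of stochastic localization [Eld13].

Section 2 sets up the framework and Sect. 3 states the results. Section 4 applies them to concrete collections. Appendix A computes $V$ in these examples, and Appendix B contains the proofs.

## 2. Framework

### 2.1. Regression

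The data are $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathcal X\times\mathbb R$, with law $P$ and empirical distribution $P_n$. Points of $\mathcal X$ are assumed measurable. We write $s(X)=\mathbb E[Y\mid X]$ and $\sigma^2(X)=\operatorname{var}(Y\mid X)$. Our only assumption on $P$ is

**(Ab)** $|Y|\le1$ almost surely.

Let $\mathcal P$ be the set of all such distributions. Another bound on $|Y|$ would only rescale the remainders. For a predictor $t$, put
$$\gamma(t,(x,y))=(t(x)-y)^2,\qquad l(s,t)=P\gamma(t)-P\gamma(s)=P(t-s)^2 .$$

### 2.2. Histograms and penalties

Let $\mathcal M$ be a collection of at least two distinct finite measurable partitions of $\mathcal X$. We take it countable, only to ensure measurability. Unless stated otherwise, it may depend on $n$.

The partition $m=(I_\lambda)_{\lambda\in\Lambda_m}$ has $D_m$ cells. Let $N_\lambda$ be the number of $X_i$ in $I_\lambda$, and let $\widehat\beta_\lambda$ be the mean of the corresponding $Y_i$. As in [GKKW02], we set $\widehat\beta_\lambda=0$ if $N_\lambda=0$; in [AM08], a model with an empty cell is discarded instead. The histogram estimator is $\widehat s_m=\sum_\lambda\widehat\beta_\lambda\mathbb 1_{I_\lambda}$.

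For $N_\lambda\ge2$, let $\widehat v_\lambda=(N_\lambda-1)^{-1}\sum_{X_i\in I_\lambda}(Y_i-\widehat\beta_\lambda)^2$. The minimal penalty of [AM08] is essentially $n^{-1}\sum_\lambda\operatorname{var}(Y\mid X\in I_\lambda)$, whose empirical version is
$$\widehat p_2(m)=\frac1n\sum_{N_\lambda\ge2}\widehat v_\lambda .$$
For $C\ge0$, define
$$\operatorname{pen}_C(m)=C\,\widehat p_2(m)+\frac1n\sum_{N_\lambda\ge2}\frac{\widehat v_\lambda}{N_\lambda-1}+\frac1n\sum_{N_\lambda=1}\widehat\beta_\lambda^2 . \tag{1}$$
The last two terms correct for small cells. If every occupied cell contains at least $B\ge2$ points, their sum is at most $\widehat p_2(m)/(B-1)$.

Let $\widehat m(C)$ be any measurable minimizer of
$$\operatorname{crit}_C(m)=P_n\gamma(\widehat s_m)+\operatorname{pen}_C(m).$$
It exists because the criterion takes finitely many values.

The slope heuristics prescribes $C=2$. Deleting an observation from a cell with $N_\lambda\ge2$ multiplies its residual by $N_\lambda/(N_\lambda-1)$. Hence
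$$\operatorname{crit}_2(m)=\frac1n\sum_{i=1}^n\big(Y_i-\widehat s_m^{(-i)}(X_i)\big)^2 \tag{2}$$
is exactly the leave-one-out criterion.

### 2.3. Ideal model selection

An *estimator* is any predictor $\widetilde s$ built from the data, possibly with randomization. A *selection rule* is an estimator of the form $\widehat s_{\widehat m}$. We say that $\widetilde s$ satisfies the oracle inequality with constant $K\ge1$ and remainder $R$ if
$$\forall P\in\mathcal P,\qquad \mathbb E\,l(s,\widetilde s)\le K\inf_{m\in\mathcal M}\mathbb E\,l(s,\widehat s_m)+R. \tag{3}$$
Our lower bounds concern this weak form. Our upper bounds have the infimum inside the expectation, which is stronger.

### 2.4. The pair dimension

**Definition.** The pairs $\{x_{1,0},x_{1,1}\},\dots,\{x_{k,0},x_{k,1}\}$ are *shattered* by $\mathcal M$ if, for every $\omega\in\{0,1\}^k$, some $m_\omega\in\mathcal M$ satisfies
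$$x_{i,0}\text{ and }x_{i,1}\text{ lie in the same cell of }m_\omega\iff\omega_i=1 . \tag{4}$$
The *pair dimension* $V=V(\mathcal M)\in\{1,2,\dots,\infty\}$ is the supremum of such $k$.

Clearly $V\le\log_2\operatorname{Card}(\mathcal M)$, so polynomial collections have $V=O(\ln n)$. A nested collection has $V=1$, however many partitions and cells it contains.

## 3. Theoretical results

Below, $c$ and $L$ denote positive absolute constants, and $L_C$ depends only on $C$.

### 3.1. Optimal penalties

**Theorem 1.** *Let $V<\infty$, $P\in\mathcal P$ and $\delta\in(0,1)$. Let $\sigma_{\min}\ge0$ be the essential infimum of $\sigma(X)$, and set*
$$\kappa=1+\ln\big(n\wedge\sigma_{\min}^{-2}\big),\qquad r=L\kappa\,\frac{V\ln n+\ln(1/\delta)}{n}.$$
*With probability at least $1-\delta$, for all $\eta\in(0,1]$ and $m\in\mathcal M$,*
$$\big|\operatorname{crit}_2(m)-P_n\gamma(s)-l(s,\widehat s_m)\big|\le\eta\,l(s,\widehat s_m)+r/\eta, \tag{5}$$
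$$\widehat p_2(m)\le(1+\eta)\,l(s,\widehat s_m)+r/\eta . \tag{6}$$
*On the same event, for every $C>1$, with $K(C)=\max\{C-1,(C-1)^{-1}\}$,*
$$l(s,\widehat s_{\widehat m(C)})\le\big(K(C)+\eta\big)\inf_{m\in\mathcal M}l(s,\widehat s_m)+L_C\,r/\eta . \tag{7}$$
*Moreover,*
$$\mathbb E\,l(s,\widehat s_{\widehat m(C)})\le\big(K(C)+\eta\big)\,\mathbb E\inf_{m\in\mathcal M}l(s,\widehat s_m)+\frac{L_C\,\kappa V\ln n}{\eta n}. \tag{8}$$

The function $K(C)$, with $K(2)=1$, is the one found in [AM08]. Here the noise may vanish, the bias may vanish, and the partitions may have many more cells than there are observations. We always have $\kappa\le1+\ln n$, and $\kappa$ is bounded when the noise is bounded from below.

The same event describes underpenalization. For $C\in[0,1)$ and every $m$, the inequality $\operatorname{crit}_C(\widehat m(C))\le\operatorname{crit}_C(m)$, together with (5) and (6), gives
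$$(1-C+3\eta)\,l(s,\widehat s_{\widehat m(C)})\ge(2-C)\,\widehat p_2(m)-(1+\eta)\,l(s,\widehat s_m)-4r/\eta .$$
So if the loss of some model $m$ is close to $\widehat p_2(m)$ and large compared with $r$, the selected model is at least about as bad as $m$.

### 3.2. Minimal remainders

**Theorem 2.** *Let $k$ be an integer with $1\le k\le V\wedge n$. For every estimator $\widetilde s$, there exists $P\in\mathcal P$ such that*
$$\mathbb E\,l(s,\widetilde s)\ge\frac{ck}{n}\qquad\text{and}\qquad\inf_{m\in\mathcal M}\mathbb E\,l(s,\widehat s_m)\le e^{-n/k}. \tag{9}$$
*Consequently, if some estimator satisfies (3) and $n\ge L\ln(2K)$, then*
$$R\ge c\,\min\Big\{\frac Vn,\ \frac1{\ln(2K)}\Big\}. \tag{10}$$

A large leading constant thus buys very little. Even when $K$ is a power of $n$, the remainder must be of order $V/n$ as long as $V\le n/\ln n$.

### 3.3. Minimal penalties

The distributions behind Thm. 2 are noiseless and produce empty cells. The next result shows that a large $V$ prevents efficiency without these two features.

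**Theorem 3.** *Let $k$ be an integer with $L\le k\le V\wedge(n/L)$. There is a distribution $\nu$ on at most $2k$ points of $\mathcal X$, each of mass at least $1/(2k)$, with the following properties.*

*(i) For every selection rule, there exists $P$ with $X\sim\nu$, $Y\in\{-1,1\}$ and $\sigma^2(X)\ge3/4$ such that*
$$\mathbb E\,l(s,\widehat s_{\widehat m})\ge(1+c)\inf_{m\in\mathcal M}\mathbb E\,l(s,\widehat s_m)+\frac{ck}{n}.$$

*(ii) Let $X\sim\nu$ and let $Y$ be a uniform sign independent of $X$. Then $\mathbb E\,l(s,\widehat s_m)\le2D_m/n$ for every $m$, whereas*
$$\forall C\in[0,1+c],\qquad\mathbb E\,l(s,\widehat s_{\widehat m(C)})\ge\frac{ck}{n}.$$

Every cell of positive probability here contains on average at least $n/(2k)$ observations. By (ii), if $\mathcal M$ contains a model with $D_m\ll k$, a multiplier slightly above $1$ no longer prevents overfitting.

### 3.4. Comments

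#### 3.4.1. A necessary and sufficient condition

**Theorem 4.** *For a collection $\mathcal M$ that does not depend on $n$, the following are equivalent.*

*(a) $V<\infty$.*

*(b) Some sequence of estimators satisfies (3) with a fixed constant $K$ and a remainder $R_n\to0$.*

*(c) For all $C>1$ and $\eta\in(0,1]$, the rule $\widehat m(C)$ satisfies (3) with constant $K(C)+\eta$ and remainder $O(\ln^2(n)/n)$.*

*For a sequence of collections $\mathcal M_n$ and $a\in[0,1)$, the following are equivalent.*

*(a′) $V(\mathcal M_n)\le n^{a+o(1)}$.*

*(b′) Some sequence of estimators satisfies (3) with $K_n\le n^{O(1)}$ and $R_n\le n^{a-1+o(1)}$.*

*(c′) The rule $\widehat m(2)$ satisfies (3) with $K_n\to1$ and $R_n\le n^{a-1+o(1)}$.*

*Proof.* Inequality (8) gives (a)⇒(c). With $\eta=1/\ln n$, it also gives (a′)⇒(c′). The implications (c)⇒(b) and (c′)⇒(b′) are trivial. Finally, (10) gives (b)⇒(a) and (b′)⇒(a′). □

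For almost parametric remainders, the exact substitute for the polynomial cardinality assumption of [AM08] is therefore $V(\mathcal M_n)=n^{o(1)}$.

#### 3.4.2. Logarithmic factors

For fixed $\eta$ and $V\le n$, the bounds (8) and (10) differ by the factor $\kappa\ln n$. The factor $\ln n$ cannot be removed in general: Appendix A gives a collection with $V=2$ on which every estimator pays it, with $\kappa$ bounded. We do not know whether the factor $\kappa$ is needed.

## 4. Practical use of the pair dimension

### 4.1. Infinite collections

The bounds on $V$ quoted here are proved in Appendix A.

*Grids.* On $[-1,1]^d$, consider the partitions into level sets of
$$x\mapsto\big(\lfloor\langle a_j,x\rangle+b_j\rfloor\big)_{1\le j\le q},\qquad\|a_j\|_1\le H,\quad b_j\in[0,1],$$
with rational parameters and $H\ge2$. Then $V\le Lqd\ln(qdH)$. For fixed $q,d$ and $H$ polynomial in $n$, the directions, widths and origins of the bins can all be tuned by $\operatorname{crit}_2$, with a remainder of order $\ln^3(n)/(\eta n)$. Since (5) is uniform in $m$, it also applies to a partition found by local search.

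*Regular histograms.* The regular partitions of $[0,1)$ into at most $n$ bins have $V\le\log_2n$. With no bound on the number of bins, $V=\infty$. One model per dimension is therefore not enough for an oracle inequality valid over $\mathcal P$.

*Segmentations.* The partitions of $\mathbb R$ into at most $D$ intervals with rational endpoints have $V\ge D-1$. For $D\le n$, the unavoidable remainder is as large as the variance term $D/n$.

### 4.2. Large number of models

Section 4.3 of [AM08] proposes to handle rich collections by grouping the models. Our results give the price of a group.

Let $\mathcal M=\bigcup_{j\ge1}\mathcal M_j$, with finite pair dimensions $V_j$. Let $r_j$ be the quantity $r$ of Thm. 1, computed with $V_j$, with $\kappa=1+\ln n$, and with $\delta/(j+1)^2$ in place of $\delta$. Fix $\eta\in(0,1)$, and minimize $\operatorname{crit}_2(m)+r_j/\eta$ over $j$ and $m\in\mathcal M_j$. By (5) and a union bound, the minimizer satisfies, with probability at least $1-\delta$,
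$$(1-\eta)\,l(s,\widehat s_{\widehat m})\le\inf_{j\ge1}\ \inf_{m\in\mathcal M_j}\big\{(1+\eta)\,l(s,\widehat s_m)+2r_j/\eta\big\}.$$
Theorem 2, applied to $\mathcal M_j$, shows that no estimator can pay less than the order $(V_j\wedge n)/n$ for group $j$.

## 5. Conclusion

For histograms with a bounded response, the cost of distribution-free model selection is the pair dimension divided by $n$, up to logarithmic factors. The slope heuristics with the correction (1) is optimal in a strong sense: up to those factors, it achieves with constant $1+\eta$ every remainder that any estimator achieves with any fixed constant.

Our proofs use the independence of the cells and the combinatorics of partitions. Finding the corresponding dimension for general linear models on a random design remains open.

## Appendix A: Computing the pair dimension

*Nested collections.* For two pairs, the patterns $(1,0)$ and $(0,1)$ cannot both occur. Hence $V=1$.

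*Segmentations.* Pairs that bound $D-1$ disjoint intervals are shattered.

*Grids.* On $2k$ given points, the $j$-th coordinate of the map is determined by the signs of at most $LkH$ affine functions of $(a_j,b_j)\in\mathbb R^{d+1}$. There are at most $(LkH)^{d+1}$ sign patterns. Shattering $k$ pairs thus requires $2^k\le(LkH)^{q(d+1)}$, whence $k\le Lqd\ln(qdH)$.

*Regular histograms.* Take $x_1,\dots,x_k\in(0,1/2)$ with $1,x_1,\dots,x_k$ rationally independent. The associated rotation of the torus is minimal. So there is an integer $G$ such that, as $D$ ranges over $\{G,\dots,2G\}$, the point $(Dx_i\bmod1)_i$ visits each of the $2^k$ products of the intervals $(0,1/4)$ and $(3/4,1)$. With $D$ bins, the pair $\{x_i,x_i+1/(4G)\}$ is joined in the first case and split in the second. Hence $V=\infty$.

*A collection that costs $\ln n$.* Let $x_0,x_1,\dots$ be distinct points, and let $m_j$ separate $x_j$ from the rest of $\mathcal X$. Three distinct pairs can all be split only if they share a point, and then no $m_j$ splits exactly two of them. Since $\{x_1,x_2\}$ and $\{x_2,x_3\}$ are shattered, $V=2$.

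For large $n$, give mass $\ln(n)/n$ to each of $x_1,\dots,x_{\lceil\sqrt n\rceil}$, and the remaining mass to $x_0$. Under $P_j$, let $Y$ be a sign with mean $\frac12\mathbb 1_{X=x_j}$. Then $\sigma^2\ge3/4$, and $\widehat s_{m_j}$ has risk at most $L/n$. The law of the sample is within Kullback–Leibler divergence $0.14\ln n$ of its law under pure noise. By Fano's inequality, every estimator has risk at least $c\ln(n)/n$ under some $P_j$.

## Appendix B: Proofs

### B.1. Conventions and notations

The constants $c$ and $L$ may change from line to line. Numbered constants are fixed. We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information and $h$ for the binary entropy function, all in nats. The standard concentration and entropy inequalities that we use can be found in [BLM13].

Given $k$ shattered pairs, $T$ denotes the set of their endpoints. The distribution $\nu$ on $T$ is the law of $x_{i,e}$ when $(i,e)$ is uniform on $\{1,\dots,k\}\times\{0,1\}$. Thus $\operatorname{Card}(T)\le2k$ and $\nu(x)\ge1/(2k)$ on $T$.

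The proofs of Thm. 1 and Thm. 3 rely on Prop. 5 and Prop. 6 respectively, both stated in Sect. B.5.

### B.2. Proof of Thm. 1

The trace of a partition on $j$ points is determined by the pairs that it joins. By Sauer's lemma [Sau72], $\mathcal M$ has at most $\big(\binom j2+1\big)^V\le j^{2V}$ such traces.

*A finite design.* Let $J=n^4$, and let $X'_1,\dots,X'_J$ be independent copies of $X$. Draw $n$ indices uniformly from $\{1,\dots,J\}$ with replacement, and let $X_1,\dots,X_n$ be the corresponding points. Draw each $Y_i$ independently from the conditional law of $Y$ given $X=X_i$.

The event $E$ that the indices are distinct has probability at least $1/2$. Given $E$, the sample has law $P^{\otimes n}$. Since (5) and (6) involve only the sample, it suffices to prove them with probability $1-\delta/2$ in this construction.

Given the $X'_j$, the sample is i.i.d. from a distribution $Q$ whose design is their empirical measure. Almost surely, $Q$ has regression function $s$ and noise level at least $\sigma_{\min}$. Write $l_Q$ for its excess loss. The quantities $\operatorname{crit}_2(m)$, $\widehat p_2(m)$ and $l_Q(s,\widehat s_m)$ depend only on the trace of $m$ on the $X'_j$.

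Put $z=L(V\ln n+\ln(1/\delta))$. By a union bound over at most $J^{2V}$ traces, the conclusion of Prop. 5 for $Q$ holds for all $m$ with probability at least $1-\delta/4$.

*Back to $P$.* The class of all cells of all partitions has at most $(J+1)J^{2V}$ traces on $J$ points. We apply symmetrization, the maximal inequality for finite classes and the bounded differences inequality. With probability at least $1-\delta/4$,
$$|(Q-P)s^2|+\sup_I|(Q-P)\mathbb 1_I|+\sup_I|(Q-P)(s\mathbb 1_I)|\le L\sqrt{z/J},$$
where $I$ ranges over all cells. Each $\widehat s_m$ is bounded by $1$ and is nonzero on at most $n$ cells. Expanding the square gives
$$\sup_m|l_Q(s,\widehat s_m)-l(s,\widehat s_m)|\le Ln\sqrt{z/J}\le Lz/n .$$

So, with probability at least $1-\delta/2$, every $m$ has a number $\rho$ for which (17) holds with the true loss $l$, after increasing $L$. The first inequality of (17) implies $\rho\le2n\,l(s,\widehat s_m)+L\kappa z$. Therefore $2\Delta\le\eta n\,l(s,\widehat s_m)+L\kappa z/\eta$ for every $\eta\in(0,1]$. This proves (5) and (6).

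*Oracle inequalities.* Write $l_m=l(s,\widehat s_m)$ and $e_m=\eta l_m+r/\eta$. Since $\operatorname{crit}_C=\operatorname{crit}_2+(C-2)\widehat p_2$ and $\widehat p_2\ge0$, for $C>1$ we get
$$\min\{1,C-1\}\,l_m-2e_m\le\operatorname{crit}_C(m)-P_n\gamma(s)\le\max\{1,C-1\}\,(l_m+e_m).$$
Apply the left inequality to $\widehat m(C)$ and the right one to an arbitrary $m$, with $\eta/L_C$ in place of $\eta$. This gives (7). Integrating the tail bound (7) gives (8). □

### B.3. Proof of Thm. 2

Fix $\tau=10^{-3}$, so that $\tau\ln(8e/\tau)\le1/36$.

*Small $k$.* For $k<1/\tau$, it suffices to treat $k=1$ and decrease $c$. Give mass $1/(3n)$ to $x_{1,1}$ and the rest to $x_{1,0}$. For $\omega\in\{0,1\}$, let $Y=s(X)$, where $s$ is the indicator of the cell of $m_\omega$ containing $x_{1,0}$. The estimator $\widehat s_{m_\omega}$ is exact once $x_{1,0}$ is observed, so its risk is at most $e^{-n}$. With probability at least $2/3$, the point $x_{1,1}$ is not observed, and the sample then does not depend on $\omega=s(x_{1,1})$. So every estimator has risk at least $1/(18n)$ for one value of $\omega$.

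*The prior.* From now on $k\ge1/\tau$, and $q=\lceil\tau k\rceil\le2\tau k$. Draw independently:

- a uniform pattern $\omega\in\{0,1\}^k$;
- points $U_1,\dots,U_q$ with law $\nu$, called *anchors*;
- uniform signs $\xi_1,\dots,\xi_q$.

On each cell of $m_\omega$, let $s=\xi_j$ if $U_j$ is the first anchor in that cell, and let $s=0$ if the cell has no anchor. Put $\mathcal A=(U_j,\xi_j)_{j\le q}$ and $f=\mathbb E\,\nu(s\ne0)$. Each point of $T$ is an anchor with probability at least $1-e^{-\tau/2}$, so $f\ge\tau/4$. In entropies, $s$ stands for its restriction to $T$.

*Step 1: $s$ has a large entropy given $\mathcal A$.* Let $O_i=(s(x_{i,0}),s(x_{i,1}))$ and $f_i=\mathbb P(O_i\ne(0,0))$. Then $\sum_if_i\ge kf$.

Fix $i$. Let $d$ be the probability that the two coordinates of $O_i$ differ, which forces $\omega_i=0$. For $e\in\{0,1\}$, let $a_e$ be the probability that they are equal and nonzero and that $\omega_i=e$. Distinct cells with anchors receive independent signs, so $a_0\le d$.

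Define $\varphi(O_i)$ to be $-3$ if the coordinates differ, $1$ if they are equal and nonzero, and $0$ otherwise. Then
$$\mathbb E[(2\omega_i-1)\varphi(O_i)]=a_1-a_0+3d\ge a_1+a_0+d=f_i,\qquad\mathbb E\,\varphi(O_i)^2\le9f_i .$$
The inequalities of Pinsker and Cauchy–Schwarz give
$$\mathsf I(\omega_i;O_i)\ge\tfrac12\,\mathbb E\big[\mathbb E[2\omega_i-1\mid O_i]^2\big]\ge f_i/18 .$$
The $\omega_i$ are independent of each other and of $\mathcal A$. Therefore
$$\mathsf H(s\mid\mathcal A)\ge\mathsf I(\omega;s,\mathcal A)\ge\sum_i\mathsf I(\omega_i;O_i)\ge kf/18 .$$

*Step 2: the values at the anchors reveal little.* Given $\mathcal A$, the sign $s(U_j)$ is determined by whether it equals $\xi_j$. It can differ only if $U_j$ falls in a cell that already has an anchor, and it then differs with probability $1/2$. So $\mathbb P(s(U_j)\ne\xi_j)\le f/2$. Using $h(p)\le p\ln(e/p)$,
$$\mathsf H\big((s(U_j))_j\mid\mathcal A\big)\le q\,h(f/2)\le\tau kf\ln(8e/\tau)\le kf/36 .$$
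With $c_1=\tau/144$, we obtain
$$\mathsf H\big(s\mid\mathcal A,(s(U_j))_j\big)\ge kf/36\ge c_1k. \tag{11}$$

*Step 3: the distribution.* Let $\alpha=c_1k/(3n)$, and define $P$ by
$$X\sim\alpha\nu+\frac{1-\alpha}{q}\sum_{j=1}^q\delta_{U_j},\qquad Y=s(X).$$
The estimator $\widehat s_{m_\omega}$ is exact on occupied cells and on cells without an anchor. A cell with an anchor has mass at least $(1-\alpha)/q\ge1/k$, so it is empty with probability at most $e^{-n/k}$. The risk of $\widehat s_{m_\omega}$ is thus at most $e^{-n/k}$, for every realization of $P$.

Generate each $X_i$ by drawing from $\nu$ with probability $\alpha$, and otherwise by drawing the index of an anchor. These draws are independent of $(\omega,\mathcal A)$, so conditioning on them leaves (11) unchanged. The only further information in the sample is the value of $s$ at the points drawn from $\nu$. There are $\alpha n$ such points on average, and each value has entropy at most $\ln3$. Hence
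$$\mathsf H(s\mid\text{sample})\ge c_1k-\alpha n\ln3\ge c_1k/2 .$$

Let $\epsilon_x$ be the probability that rounding $\widetilde s(x)$ to $\{-1,0,1\}$ does not give $s(x)$. By Fano's inequality,
$$c_1k/2\le\sum_{x\in T}\big(h(\epsilon_x)+\epsilon_x\ln2\big)\le L\sum_{x\in T}\sqrt{\epsilon_x}\le L\Big(2k\sum_{x\in T}\epsilon_x\Big)^{1/2}.$$
So $\sum_x\epsilon_x\ge ck$. The risk of $\widetilde s$, averaged over the prior, is at least $\frac\alpha{8k}\sum_x\epsilon_x\ge ck/n$. This proves (9).

*Proof of (10).* By (3) and (9), $R\ge ck/n-Ke^{-n/k}$. If $n/k\ge L\ln(2K)$ with $L$ large enough, the second term is at most half of the first. Take $k=V\wedge\lfloor n/(L\ln(2K))\rfloor$. □

### B.4. Proof of Thm. 3

Let $X\sim\nu$, $\mu_x=n\nu(x)$ and $B=n/(2k)$, so that $\mu_x\ge B$. Represent a function $t$ by the vector $(\sqrt{\mu_x}\,t(x))_{x\in T}$. Then $n\,l$ is the squared Euclidean distance.

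Let $\Pi_m$ be the orthogonal projection of $\mathbb R^T$ onto the vectors of functions that are constant on the cells of $m$. Let $d_m\le2k$ be its rank, and put
$$\Phi(w)=\max_m\{\|\Pi_mw\|^2-d_m\}.$$

Pull each partition back by the map $(i,e)\mapsto x_{i,e}$. Send $w\in\mathbb R^T$ to the vector whose coordinate $(i,e)$ is $w_x/\sqrt{2k\nu(x)}$, where $x=x_{i,e}$. This is an isometry into $\mathbb R^{2k}$, and it maps the range of $\Pi_m$ onto the vectors that are constant on the pulled-back cells. So Prop. 6 gives, for a standard Gaussian vector $g\in\mathbb R^T$,
$$\mathbb E\,\Phi(g)\ge c_0k. \tag{12}$$
We also have
$$|\Phi(w)-\Phi(w')|\le\|w-w'\|\,(\|w\|+\|w'\|). \tag{13}$$

*The prior.* Let $\epsilon\in(0,1)$. Multiplying the standard Gaussian density by the square of a smooth cutoff and normalizing, we obtain a $C^1$ density supported in some $[-A,A]$, with Fisher information at most $1+\epsilon$ and within quadratic Wasserstein distance $\epsilon$ of $\mathcal N(0,1)$.

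For (i), draw $(\zeta_x)_{x\in T}$ independently from this density. For (ii), take $\zeta=0$. In both cases, let $Y$ be a sign with conditional mean $s(x)=\zeta_x/\sqrt{\mu_x}$. We assume $B\ge1\vee4A^2$, so that $\sigma^2\ge3/4$.

Below, expectations include the prior. The symbol $o(k)$ denotes a quantity bounded by $k\,\psi(\epsilon,B)$, where $\psi$ is a universal function with $\lim_{\epsilon\to0}\limsup_{B\to\infty}\psi(\epsilon,B)=0$.

*Step 1: linearization, uniformly in $m$.* Let $N_x$ be the number of observations at $x$, let $S_x$ be the sum of their responses, and let $y_x=S_x/\sqrt{\mu_x}$. Given $\zeta$, the vector $y$ has mean $\zeta$ and covariance $\mathrm{Id}-\zeta\zeta^{\top}/n\preceq\mathrm{Id}$.

For a cell meeting $T$, define $\mu_\lambda$ and $S_\lambda$ by summation. Put $\bar\beta_\lambda=S_\lambda/\mu_\lambda$ and $e_\lambda=N_\lambda/\mu_\lambda-1$. The function with values $\bar\beta_\lambda$ is represented by $\Pi_my$, and $\bar\beta_\lambda-\widehat\beta_\lambda=e_\lambda\widehat\beta_\lambda$.

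If $e_\lambda\ge-1/2$, then $\widehat\beta_\lambda^2\le4\bar\beta_\lambda^2$. Otherwise $\widehat\beta_\lambda^2\le1\le4e_\lambda^2$. In both cases $e_\lambda^2\widehat\beta_\lambda^2\le6(\bar\beta_\lambda^4+e_\lambda^4)$. By Jensen's inequality within each cell, the vector $w_m$ representing $\widehat s_m$ satisfies
$$\max_m\|w_m-\Pi_my\|^2\le6\sum_{x\in T}\frac{S_x^4+(N_x-\mu_x)^4}{\mu_x^3}.$$
The right-hand side has expectation at most $L(1+A^4)k/B$. Moreover, $\mathbb E(\|y\|^2+\|\zeta\|^2)\le Lk$ and $\sum_\lambda N_\lambda\widehat\beta_\lambda^2=\langle w_m,\Pi_my\rangle$. The Cauchy–Schwarz inequality therefore yields
$$\mathbb E\max_m\big|n\,l(s,\widehat s_m)-\|\Pi_my-\zeta\|^2\big|=o(k),\qquad
\mathbb E\max_m\Big|\sum_{\lambda}N_\lambda\widehat\beta_\lambda^2-\|\Pi_my\|^2\Big|=o(k). \tag{14}$$

*Step 2: proof of (i).* Let $\bar\zeta$ be the posterior mean of $\zeta$. The van Trees inequality [GL95] bounds the Bayes quadratic risk from below by the inverse of the sum of two Fisher informations: that of the prior, and the average one of the sample. With the other coordinates fixed, the information of the sample about $\zeta_x$ is $(1-s(x)^2)^{-1}$. Hence
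$$\mathbb E(\bar\zeta_x-\zeta_x)^2\ge\frac1{1+\epsilon+(1-A^2/B)^{-1}},\qquad\text{while}\qquad\mathbb E\Big(\frac{y_x}2-\zeta_x\Big)^2\le\frac{1+(1+\epsilon)^2}4 .$$
Both bounds tend to $1/2$. By Pythagoras' theorem, $\mathbb E\|2\bar\zeta-y\|^2=o(k)$.

We have $\|\Pi_my-\zeta\|^2=\|\zeta\|^2-\langle\Pi_my,2\zeta-y\rangle$. Conditioning on the data and using (14), every selection rule satisfies
$$n\,\mathbb E\,l(s,\widehat s_{\widehat m})\ge\mathbb E\|\zeta\|^2-\mathbb E\big[\|y\|\,\|2\bar\zeta-y\|\big]-o(k)\ge\mathbb E\|\zeta\|^2-o(k). \tag{15}$$

For fixed $m$, on the other hand, $\mathbb E[\|\Pi_my-\zeta\|^2\mid\zeta]\le\|\zeta\|^2-\|\Pi_m\zeta\|^2+d_m$. By (12), (13) and the choice of the prior, $\mathbb E\,\Phi(\zeta)\ge c_0k-o(k)$. So (14) gives
$$n\,\mathbb E\inf_m\mathbb E[l(s,\widehat s_m)\mid\zeta]\le\mathbb E\|\zeta\|^2-c_0k+o(k). \tag{16}$$

Choose $\epsilon$ small, and then require $B$ to be large, so that the $o(k)$ terms add up to at most $c_0k/4$. Since $\mathbb E\|\zeta\|^2\le8k$, (15) and (16) show that the inequality of (i) holds on average over $\zeta$, for $c$ small enough. It therefore holds for some $\zeta$.

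*Step 3: proof of (ii).* A binomial variable $N$ with parameters $(n,p)$ satisfies $\mathbb E[N^{-1}\mathbb 1_{N\ge1}]\le2/(np)$. This gives $\mathbb E\,l(s,\widehat s_m)\le2D_m/n$.

Since $\widehat v_\lambda\le N_\lambda/(N_\lambda-1)$, an occupied cell contributes at most $C+8/N_\lambda$ to $n\operatorname{pen}_C(m)$ when $C\le2$. So for $C\le1+c\le2$ and all $m$,
$$0\le n\operatorname{pen}_C(m)\le d_m+2ck+8\sum_{x:\,N_x\ge1}N_x^{-1}.$$
The last sum has expectation $o(k)$. The model $\widehat m(C)$ maximizes $\sum_\lambda N_\lambda\widehat\beta_\lambda^2-n\operatorname{pen}_C(m)$. By (14),
$$n\,\mathbb E\,l(s,\widehat s_{\widehat m(C)})\ge\mathbb E\,\Phi(y)-2ck-o(k).$$

Given the counts, the $S_x$ are independent sums of $N_x$ uniform signs. The central limit theorem holds in quadratic Wasserstein distance. So we can couple the $S_x$ with a standard Gaussian vector $g$, independent of the counts, in such a way that $\mathbb E(S_x-\sqrt{N_x}\,g_x)^2\le\epsilon\mu_x+L_\epsilon$. Also $\mathbb E(\sqrt{N_x/\mu_x}-1)^2\le1/B$. Thus $\mathbb E\|y-g\|^2=o(k)$.

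By (12) and (13), $\mathbb E\,\Phi(y)\ge c_0k-o(k)$. The claim follows for $c\le c_0/4$, after choosing $\epsilon$ and $B$ as before. □

### B.5. Inequalities used in the main proofs

The first result concerns a single partition.

**Proposition 5.** *Let $P\in\mathcal P$ satisfy $\sigma(X)\ge\sigma_{\min}\ge0$, let $\kappa=1+\ln(n\wedge\sigma_{\min}^{-2})$, and let $m$ be a finite partition. There is a number $\rho\ge0$ such that, for every $z\ge1$, with probability at least $1-L\sqrt n\,e^{-z}$,*
$$|n\,l(s,\widehat s_m)-\rho|\le\Delta,\qquad|n(\operatorname{crit}_2(m)-P_n\gamma(s))-\rho|\le\Delta,\qquad n\,\widehat p_2(m)\le\rho+\Delta, \tag{17}$$
*where $\Delta=L(\sqrt{\kappa\rho z}+\kappa z)$.*

The second says that shattering forces overfitting of pure noise. The difficulty is that (4) says nothing about how points from different pairs are grouped.

**Proposition 6.** *For each $\omega\in\{0,1\}^k$, take a partition of $\{1,\dots,k\}\times\{0,1\}$ that joins $(i,0)$ and $(i,1)$ exactly when $\omega_i=1$. Let $\Pi_\omega$ be the orthogonal projection of $\mathbb R^{2k}$ onto the vectors that are constant on its cells, and let $g$ be a standard Gaussian vector. If $k\ge L$, then*
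$$\mathbb E\max_\omega\{\|\Pi_\omega g\|^2-\operatorname{tr}\Pi_\omega\}\ge c_0k$$
*for an absolute constant $c_0>0$.*

### B.6. Proof of Prop. 5

Replace the sample size by a Poisson variable with mean $n$, keeping $n$ as the normalizing factor. This variable equals $n$ with probability at least $1/(e\sqrt n)$. It thus suffices to prove (17) with probability $1-Le^{-z}$ in the Poisson model, where the cells are independent.

Fix a cell $I$ of positive probability and drop the index $\lambda$ from its statistics. Its count $N$ is Poisson with mean $\mu=nP(X\in I)$. Put
$$\beta=\mathbb E[Y\mid I],\qquad v=\operatorname{var}(Y\mid I),\qquad b=\mathbb E[(s(X)-\beta)^2\mid I],\qquad\pi=\mathbb P(N\ge2),$$
and $Z=\sqrt N(\widehat\beta-\beta)$. Sums over $i$ run over the observations in $I$.

*Expectations.* The cell contributes $\mu b+W_0+W_1$ to $n\,l(s,\widehat s_m)$, where
$$W_0=\mu\beta^2\mathbb 1_{N=0},\qquad W_1=\frac\mu NZ^2\,\mathbb 1_{N\ge1}.$$
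Let $\rho_\lambda$ be the mean of this contribution, and let $\rho=\sum_\lambda\rho_\lambda$. Since $\mathbb E[\mu(N+1)^{-1}\mathbb 1_{N\ge1}]=\pi$,
$$\rho_\lambda\ge\mu b+\mu e^{-\mu}\beta^2+v\pi. \tag{18}$$

By (1), the cell contributes $T_1+T_2-T_3+T_4$ to $n(\operatorname{crit}_2(m)-P_n\gamma(s))$, where
$$T_1=\sum_i\big[(Y_i-\beta)^2-(Y_i-s(X_i))^2\big],\qquad T_2=\beta(2\widehat\beta-\beta)\mathbb 1_{N=1},$$
$$T_3=Z^2\mathbb 1_{N\ge2},\qquad T_4=\Big(2+\frac1{N-1}\Big)\widehat v\,\mathbb 1_{N\ge2}.$$
Let $a_j=b+\mathbb E[(\widehat\beta-\beta)^2\mid N=j]$. By (2), this contribution has mean
$$\sum_{j\ge1}j\,\mathbb P(N=j)\,a_{j-1}=\mu\sum_{j\ge0}\mathbb P(N=j)\,a_j=\rho_\lambda .$$

Finally, the cell contributes $T_5=\widehat v\,\mathbb 1_{N\ge2}$ to $n\,\widehat p_2(m)$, with mean $v\pi\le\rho_\lambda$.

*Exponential moments.* We claim that each $U\in\{T_1,\dots,T_5,W_1\}$ satisfies
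$$\ln\mathbb E\,e^{t(U-\mathbb EU)}\le Lt^2\rho_\lambda\qquad\text{for }|t|\le1/L. \tag{19}$$
The left-hand side is at most $\mathbb E[e^{tU}-1-tU]$. So it is enough that $\mathbb E|U|^q\le q!\,L^q\rho_\lambda$ for all integers $q\ge2$. We use (18) in each case.

1. $T_1$ is a compound Poisson variable. Its jumps are bounded by $4$ and by $4|s(X_i)-\beta|$. So the left-hand side of (19) is at most $Lt^2\mu b$.

2. $|T_2|\le3|\beta|\mathbb 1_{N=1}$, so $\mathbb E|T_2|^q\le3^q\mu e^{-\mu}\beta^2$.

3. $T_4$ and $T_5$ lie in $[0,6]$ and have means at most $3v\pi$.

4. Let the $Y'_i$ be independent copies of the $Y_i$. For $N\ge1$, symmetrization and Khintchine's inequality give
$$\mathbb E[Z^{2q}\mid N]\le2^qq!\;\mathbb E\Big[\Big(\frac1N\sum_i(Y_i-Y_i')^2\Big)^q\,\Big|\,N\Big]\le q!\,8^qv .$$
Hence $\mathbb E\,T_3^q\le q!\,8^qv\pi$.

5. We have $W_1\le4\mu$ and $\mathbb EW_1\le\rho_\lambda$, which settles the case $\mu\le1$. If $\mu>1$, then $\pi\ge1/4$, so $v\le4\rho_\lambda$. On $\{N\ge\mu/2\}$, we have $W_1\le2Z^2$, and item 4 applies. The event $\{N<\mu/2\}$ has probability at most $e^{-\mu/8}$, so it contributes at most $(4\mu)^{q-1}\mu v\,e^{-\mu/8}\le q!\,32^qv$ to $\mathbb EW_1^q$.

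This proves (19).

*Empty cells.* Let $|t|\le1/(4\kappa)$. If $\mu\le4\kappa$, then $0\le W_0\le4\kappa$, so $\ln\mathbb E\,e^{t(W_0-\mathbb EW_0)}\le Lt^2\kappa\rho_\lambda$.

If $\mu>4\kappa$, the same quantity is at most
$$t^2\mu^2e^{-3\mu/4}\le Lt^2e^{-\kappa}\le Lt^2\big(n^{-1}+\sigma_{\min}^2\big).$$
There are at most $n$ such cells, and each satisfies $\sigma_{\min}^2\le v\le4\rho_\lambda$.

*Conclusion.* Sum any of the seven variables over the cells and center it. The resulting log-Laplace transform is at most $Lt^2(\kappa\rho+1)$ for $|t|\le1/(L\kappa)$. Chernoff's bound gives (17). □

### B.7. Proof of Prop. 6

For $w\in\mathbb R^{2k}$, call $|w_{i,0}-w_{i,1}|$ its $i$-th *gap*.

**Lemma 7.** *Let $\Omega\subset\{0,1\}^k$ have at least $2^k/4$ elements, and let $\alpha\in(0,1]$ and $\theta>0$. For $\omega\in\Omega$, let $G_\omega(w)=A_\omega w+u_\omega$, where $A_\omega$ is a symmetric matrix and $u_\omega\in\mathbb R^{2k}$. Assume that for every $\omega\in\Omega$:*

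1. *the $i$-th gap of $G_\omega(w)$ vanishes for all $w$ whenever $\omega_i=1$;*
2. *for each $t\in[1/2,1]$, with probability at least $1-e^{-\alpha k/2}$, the vector $G_\omega(\sqrt t\,g)$ has at least $\alpha k$ gaps of size at least $\theta$.*

*If $\alpha k\ge L$, then*
$$M:=\mathbb E\max_{\omega\in\Omega}\{g^{\top}A_\omega g-\operatorname{tr}A_\omega+2\langle u_\omega,g\rangle\}\ge\alpha\theta k/56 .$$

*Proof.* Let $(W_t)$ be a standard Brownian motion in $\mathbb R^{2k}$. Let $\mathbb P^0_t$ be the law of $(\omega,W_t)$ when $\omega$ is uniform on $\Omega$ and independent of $W_t$.

*Step 1.* Fix $t\in[1/2,1]$ and a measurable map $\bar G:\mathbb R^{2k}\to\mathbb R^{2k}$. We claim that the event
$$E=\big\{\|G_\omega(W_t)-\bar G(W_t)\|^2\le\alpha\theta^2k/64\big\}$$
satisfies $\mathbb P_t^0(E)\le e^{-\alpha k/6}$.

An index at which the gaps of the two vectors differ by at least $\theta/2$ contributes at least $\theta^2/8$ to their squared distance. On $E$, there are at most $\alpha k/8$ such indices. Let $S$ be the set of indices where $\bar G(W_t)$ has a gap of at least $\theta/2$. On $E$, outside the exceptional event of assumption 2,
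$$\operatorname{Card}(S)\ge7\alpha k/8\qquad\text{and}\qquad\sum_{i\in S}\omega_i\le\alpha k/8\le\operatorname{Card}(S)/7 .$$
The set $S$ is independent of $\omega$, whose law has density at most $4$ with respect to the uniform law on the cube. By Hoeffding's inequality, $\mathbb P^0_t(E)\le e^{-\alpha k/2}+4e^{-\alpha k/5}$. This proves the claim.

*Step 2.* The processes
$$F_\omega(t)=W_t^{\top}A_\omega W_t-t\operatorname{tr}A_\omega+2\langle u_\omega,W_t\rangle$$
are martingales, with $dF_\omega=2\langle G_\omega(W_t),dW_t\rangle$. Fix $M'>M$ and put $\beta=\alpha k/(24M')$. Define
$$f_t=\frac1\beta\ln\Big(\frac1{\operatorname{Card}(\Omega)}\sum_{\omega}e^{\beta F_\omega(t)}\Big),\qquad\pi_t(\omega)=\frac{e^{\beta F_\omega(t)}}{\sum_{\omega'}e^{\beta F_{\omega'}(t)}},\qquad\bar G_t=\sum_\omega\pi_t(\omega)G_\omega(W_t).$$
For fixed $t$, these are functions of $W_t$. Itô's formula gives
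$$\mathbb Ef_t=2\beta\int_0^t\mathbb E\sum_\omega\pi_{t'}(\omega)\,\|G_\omega(W_{t'})-\bar G_{t'}\|^2\,dt'\ \ge0. \tag{20}$$

Let $\mathbb P_t$ be the law of $(\omega,W_t)$ when $\omega$ is drawn from $\pi_t$. Since $\max_\omega F_\omega$ is a submartingale, for $t\le1$ we have
$$\mathrm{KL}(\mathbb P_t\,\|\,\mathbb P^0_t)=\beta\,\mathbb E\Big[\sum_\omega\pi_t(\omega)F_\omega(t)-f_t\Big]\le\beta M\le\alpha k/24 .$$
Apply Step 1 with $\bar G(W_t)=\bar G_t$. For $t\in[1/2,1]$, the entropy inequality gives
$$\mathbb P_t(E)\le\frac{\mathrm{KL}(\mathbb P_t\,\|\,\mathbb P_t^0)+\ln2}{\ln(1/\mathbb P^0_t(E))}\le\frac12 .$$
So the integrand in (20) is at least $\alpha\theta^2k/128$ on $[1/2,1]$. Therefore
$$M\ge\mathbb Ef_1\ge\frac{\beta\alpha\theta^2k}{128}=\frac{(\alpha\theta k)^2}{3072\,M'} .$$
Let $M'$ decrease to $M$. □

*Proof of Prop. 6.* Let $\theta=10^{-3}$ and $\ell=\theta^{-2}$. Call a cell *large* if it has more than $\ell$ elements, and *small* otherwise. At least half of the patterns $\omega$ split at least $k/2$ pairs. So one of the following two properties holds on a set $\Omega$ of at least $2^k/4$ patterns.

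*Case 1: at least $k/4$ split pairs have both ends in large cells.* Let $A_\omega$ be the part of $\Pi_\omega$ that acts on the small cells. Let $u_\omega$ vanish on the small cells and equal a constant $\pm\theta$ on each large cell. By averaging over the signs, we can choose them so that at least $k/8$ of these pairs receive opposite signs.

Lemma 7 applies with $\alpha=1/8$ and gap $2\theta$, and gives $M\ge\theta k/224$. Moreover,
$$\|\Pi_\omega g\|^2\ge g^{\top}A_\omega g+2\langle u_\omega,g\rangle-\|u_\omega\|^2 .$$
Here $\|u_\omega\|^2\le2\theta^2k$, and the number $\operatorname{tr}\Pi_\omega-\operatorname{tr}A_\omega$ of large cells is at most $2\theta^2k$. The expectation in Prop. 6 is thus at least $\theta k\,(1/224-1/250)$.

*Case 2: at least $k/4$ split pairs have an end in a small cell.* Take $A_\omega=\Pi_\omega$ and $u_\omega=0$. At least $k/(4\ell)$ small cells contain an end of a split pair. For each of them, fix one such pair, and call the cell containing its other end the *partner*.

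Mark every cell independently with probability $1/2$. Among the small cells above, retain those that are marked and whose partner is not. By averaging, there is a family $\mathcal S$ of $k'\ge k/(16\ell)$ small cells, none of which has its partner in $\mathcal S$. The $k'$ associated pairs are distinct.

For $t\in[1/2,1]$, the values of $\Pi_\omega(\sqrt t\,g)$ on distinct cells are independent Gaussian variables. On small cells, their variance is at least $\theta^2/2$. Given the values outside $\mathcal S$, the $k'$ associated gaps are independent, and each is smaller than $\theta/4$ with probability at most $1/(2\sqrt\pi)<1/2$. By Hoeffding's inequality, at least $k'/4$ of them are at least $\theta/4$, with probability at least $1-e^{-k'/8}$.

Lemma 7 applies with $\alpha=1/(64\ell)$ and gap $\theta/4$, which completes the proof. □

## References

[AL16] S. Arlot and M. Lerasle. Choice of $V$ for $V$-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.*, 17(208), 2016.

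[AM08] S. Arlot and P. Massart. Slope heuristics for heteroscedastic regression on a random design. arXiv:0802.0837, 2008. Revised as: Data-driven calibration of penalties for least-squares regression. *J. Mach. Learn. Res.*, 10:245–279, 2009.

[Arl08a] S. Arlot. $V$-fold cross-validation improved: $V$-fold penalization. arXiv:0802.0566, 2008.

[Arl08b] S. Arlot. Choosing a penalty for model selection in heteroscedastic regression. arXiv:0812.3141, 2008.

[Arl09] S. Arlot. Model selection by resampling penalization. *Electron. J. Stat.*, 3:557–624, 2009.

[Arl19] S. Arlot. Minimal penalties and the slope heuristics: a survey. *J. SFdS*, 160(3):1–106, 2019.

[BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[BM01] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 3:203–268, 2001.

[BM07] L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields*, 138:33–73, 2007.

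[BY19] P. C. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517, 2019.

[Cle14] S. Clémençon. A statistical view of clustering performance through the theory of $U$-processes. *J. Multivariate Anal.*, 124:42–56, 2014.

[DJ94] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

[Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23:532–569, 2013.

[GKKW02] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[GL95] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[Kem84] P. J. Kempthorne. Admissible variable-selection procedures when fitting regression models by least squares for prediction. *Biometrika*, 71:593–597, 1984.

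[Kne94] A. Kneip. Ordered linear smoothers. *Ann. Statist.*, 22:835–866, 1994.

[Li87] K.-C. Li. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*, 15:958–975, 1987.

[LN96] G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.*, 24:687–706, 1996.

[Nob96] A. Nobel. Histogram regression estimation using data-dependent partitions. *Ann. Statist.*, 24:1084–1105, 1996.

[NS17] F. Navarro and A. Saumard. Slope heuristics and V-fold model selection in heteroscedastic regression using strongly localized bases. *ESAIM Probab. Stat.*, 21:412–451, 2017.

[Sau13] A. Saumard. Optimal model selection in heteroscedastic regression using piecewise polynomial functions. *Electron. J. Stat.*, 7:1184–1223, 2013.

[Sau72] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.

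[Shi81] R. Shibata. An optimal selection of regression variables. *Biometrika*, 68:45–54, 1981.

[Tal92] M. Talagrand. Sudakov-type minoration for Gaussian chaos processes. *Israel J. Math.*, 79:207–224, 1992.

[VC71] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16:264–280, 1971.
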